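# A Geometric-Mean Law for Estimating Equations with Bounded Curl: Nearly Matching Query Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varner and Patel solve generalized estimating equations by minimizing a path integral of the estimating function, which requires that function to be irrotational. We determine, nearly sharply, what it costs to drop this requirement. Consider an $L$-Lipschitz field on $\mathbb R^n$ that points outward beyond radius $R$ and whose Jacobian has skew part of norm at most $a\le L$. We seek a point with residual at most $\epsilon$, and we set $K=R\sqrt{aL}/\epsilon$. For fixed $n\ge5$ and $\epsilon$ below $aR$ by a fixed factor, every randomized method needs $\Omega(K^{n-4})$ queries. This holds even if path integrals are exact and the skew part is a known constant matrix of rank two. Conversely, for fixed $n$ and $\epsilon\le aR$, a deterministic method that knows $L$, $a$ and $R$ needs $O(K^n)$ queries, or $O(K^{n+1})$ evaluations of the field alone. Thus, up to a bounded shift in the exponent, the geometric mean $\sqrt{aL}$ replaces the Lipschitz constant in the classical bounds for Brouwer's problem. Our bounds count queries, not arithmetic.

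## 1. Introduction

Many statistical estimators are defined as roots of a vector field $G$. In generalized estimating equations (GEEs), for example,

$$G(\theta)=-\sum_i D_i(\theta)^\intercal V_i(\theta)^{-1}(Y_i-\mu_i(\theta)),\tag{1.1}$$

where $\mu_i$ and $V_i$ model the mean and covariance of $Y_i$, and $D_i$ is the Jacobian of $\mu_i$. Varner and Patel [15, §6] integrate $G$ along a path to obtain an objective, which they minimize with a gradient method designed to evaluate it sparingly. Their theory applies provided that $G$ is irrotational.

Unfortunately, estimating functions frequently have asymmetric Jacobians [12]. For instance, take one group with means $e^{\theta_j}$, standard deviations equal to the means, and working correlation matrix $C$. The Jacobian of (1.1) is then $C^{-1}\operatorname{diag}(Y_je^{-\theta_j})$, which is generally asymmetric unless $C$ is diagonal. It is therefore natural to ask how far the guarantees of [15] extend when the curl is small but not zero. Let $L$ bound the Jacobian, $a$ its skew part, and $R$ the search radius, and let $\epsilon$ be the target residual.

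One approach keeps the straight-line integral as an approximate objective. Guo, Li and Zhang [9] do this for games and bound the error by the asymmetry of the Jacobian. In our setting, this approach cheaply reaches any residual above $aR$ (see Proposition 2.5), but it gives no guarantee below $aR$.

A second approach treats the equation as a general Brouwer problem. In fixed dimension, that problem has query complexity of order $(LR/\epsilon)^{n-1}$, by results of Hirsch, Papadimitriou and Vavasis [10], Chen and Deng [4], and Chen and Teng [5]. The upper bound makes no use of small curl. The hard instances, once scaled to be $a$-Lipschitz, give only $(aR/\epsilon)^{n-1}$. The two bounds differ by $(L/a)^{n-1}$, so they say least when the field is nearest to irrotational. More recent results concern other structures, such as mildly expansive maps [8] and min-max problems [2].

*In short, these results leave open whether small curl helps once the residual must fall below the error of the path-integral objective.* We show that it helps by essentially a square root of $L/a$. With

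$$K=\frac{R\sqrt{aL}}{\epsilon}=\frac{aR}{\epsilon}\sqrt{\frac La},$$

we prove the following in each fixed dimension $n$.

1. For $\epsilon\le aR$, a deterministic method that knows $L$, $a$ and $R$ needs $O(K^n)$ queries (see Theorem 3.5).
2. For $n\ge5$, fixed $\delta\in(0,1]$ and $\epsilon\le aR/(1+\delta)$, every randomized method needs $\Omega(K^{n-4})$ queries (see Theorem 4.5). This covers any step directions, step sizes and triggering events in the framework of [15] that are computed from such queries.

In particular, at a fixed ratio $aR/\epsilon>1$, the exponent of $L/a$ lies between $n/2-2$ and $n/2$. The earlier bounds place it between $0$ and $n-1$. To our knowledge, both of our bounds are new.

The geometric mean has a simple explanation. Over a distance $\epsilon/a$, the field is a gradient up to an error of order $\epsilon$. Over that distance, a slope of $\epsilon$ changes the objective by $\epsilon^2/a$. An objective with curvature $L$ can hide a feature of this depth within a width of $\epsilon/\sqrt{aL}$, but not within a much smaller one.

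## 2. Problem Formulation

We seek an *$\epsilon$-root* of $G:\mathbb R^n\to\mathbb R^n$, that is, a point $\theta$ with $\|G(\theta)\|\le\epsilon$. Norms are Euclidean or operator norms, and $\mathcal B(x,\rho)$ is a closed ball. We make the following assumptions, with $0\le a\le L$.

**Assumption 2.1.** $G$ is $L$-Lipschitz.

**Assumption 2.2.** The Jacobian satisfies $\frac12\|DG-DG^\intercal\|\le a$ almost everywhere.

**Assumption 2.3.** $G(\theta)^\intercal\theta\ge0$ whenever $\|\theta\|\ge R$.

Assumption 2.3 guarantees a root by Brouwer's theorem. The path-integral objective with reference point $x$ is

$$I(x,y)=\int_0^1G(x+t(y-x))^\intercal(y-x)\,dt.$$

A *query* submits a pair $(x,y)$ and receives $G(y)$ and $I(x,y)$. A method must query the point that it returns.

> Methods know $n$, $L$, $a$, $R$ and $\epsilon$. Computation between queries is free.

We first record how the curl controls path dependence.

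**Lemma 2.4.** *Under Assumptions 2.1 and 2.2,*

$$|I(x,y)+I(y,z)-I(x,z)|\le a\|y-x\|\,\|z-y\|.\tag{2.1}$$

*Moreover, the integral of $G$ along a polygon of length at most $t$ from $x$ to $z$ differs from $I(x,z)$ by at most $at^2$.*

*Proof.* For smooth $G$, Stokes' theorem bounds the left side of (2.1) by $2a$ times the area of the triangle. Mollification preserves Assumption 2.2 and gives the general case. For a polygon, apply (2.1) to $x$ and each edge, and sum. ∎

The next result is a routine descent argument. We include it to delimit the range of $\epsilon$ that is of interest.

**Proposition 2.5.** *Under Assumptions 2.1–2.3, if $\Delta=\epsilon-aR>0$, then $4(LR/\Delta)^2+2$ evaluations of $G$ suffice to find an $\epsilon$-root.*

*Proof.* Let $\Pi$ be the projection onto $\mathcal B(0,R)$, and let $h=\Delta/(3\epsilon L)$. Starting at $0$, iterate $\theta^+=\Pi(\theta-hG(\theta))$, and write $g=(\theta-\theta^+)/h$. Then $G(\theta)=g-\lambda\theta^+$, where $\lambda\ge0$, and $\lambda=0$ unless $\|\theta^+\|=R$. Taking the inner product with $G(\theta^+)$ and using Assumptions 2.1 and 2.3 gives $\|G(\theta^+)\|\le(1+Lh)\|g\|$.

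If $\|G(\theta^+)\|>\epsilon$, it follows that $\|g\|\ge3\epsilon/4$ and $(1-Lh/2)\|g\|\ge\epsilon-\Delta/2$. By (2.1) and the projection inequality,

$$I(0,\theta^+)-I(0,\theta)\le-h\|g\|\big[(1-Lh/2)\|g\|-aR\big]\le-\frac{\Delta^2}{8L}.$$

The radial component of $G$ at radius $t\le R$ is at least $-L(R-t)$, so $I(0,\cdot)\ge-LR^2/2$ on the ball. The bound follows. ∎

From now on, $0<\epsilon\le aR$.

## 3. A Method for Fields with Small Curl

Below $aR$, a descent method can circulate indefinitely. Our method instead looks for a ball whose points cannot all be moved downhill *continuously*. This obstruction is visible in approximate objective values, and it can be passed to smaller and smaller balls. Section 3.1 states the method, and Section 3.2 analyzes it.

### 3.1. The Method

The following definition is a fixed-scale version, with an additive error, of the weak slope of Degiovanni and Marzocchi [7].

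**Definition 3.1.** Let $J$ be a real function of pairs of points. The ball $\mathcal B(x,\rho)$ is *$(\sigma,\omega)$-descending for $J$* if there is a continuous $H:\mathcal B(x,\rho)\times[0,\rho]\to\mathbb R^n$ such that, for all $(y,t)$,

$$\|H(y,t)-y\|\le t\qquad\text{and}\qquad J(y,H(y,t))\le-\sigma t+\omega.$$

When $J$ is not named, $J=I$.

**Parameters.** Let $\Lambda(\rho)=\frac{\rho}{2\sqrt n}\mathbb Z^n$. The open balls of radius $\rho/2$ centered on $\Lambda(\rho)$ cover $\mathbb R^n$, and each point lies in at most $N=\lceil(2\sqrt n+1)^n\rceil$ of them. For $j\ge0$, set

$$\eta_j=\frac{2^{-j}\epsilon}{32N},\qquad\rho_j=\frac{(4N)^{-j}\eta_0}{8a},\qquad\sigma_j=\frac\epsilon2-8N\eta_j.$$

Then $a\rho_j\le\eta_j/8$, $\sigma_0=8N\eta_0$, and $\sigma_{j+1}=\sigma_j+4N\eta_j$.

**The test.** To *test $x$ at level $j$*, use Lemma 3.2 below to construct $\hat I$ satisfying

$$|\hat I(y,z)-I(y,z)|\le\eta_j\rho_j\quad\text{whenever }\|y-x\|\le\rho_j\text{ and }\|z-y\|\le\rho_j.\tag{3.1}$$

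The point *passes* if $\mathcal B(x,\rho_j)$ is $(\sigma_j,2\eta_j\rho_j)$-descending for $\hat I$, and it *fails* otherwise. This decision needs no further queries. By (3.1):

- If $x$ passes, then $\mathcal B(x,\rho_j)$ is $(\sigma_j,3\eta_j\rho_j)$-descending.
- If $x$ fails, then $\mathcal B(x,\rho_j)$ is not $(\sigma_j,\eta_j\rho_j)$-descending.

**Algorithm 1.**

1. Set $j\leftarrow0$ and $X\leftarrow\mathcal B(0,R)$.
2. Test at level $j$ all points of $\Lambda(\rho_j)$ within $\rho_j/2$ of $X$. Let $x_j$ be one that fails.
3. If $L\rho_j\le\epsilon/4$, query $x_j$ and return it.
4. Set $X\leftarrow\mathcal B(x_j,2\rho_j)$ and $j\leftarrow j+1$, and go to Step 2.

Shrinking a region known to contain a solution is also the strategy of gradient flow trapping [3]. That method relies on a global objective, which is unavailable here.

### 3.2. Complexity Analysis

The analysis has three steps.

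1. *Cost of a test.* We show that (3.1) needs only a coarse net.
2. *Gluing deformations.* We combine descents on small balls into a descent on a larger set.
3. *Some point fails.* We deduce that Step 2 can always be carried out.

**Cost of a test.** The saving over a general Brouwer method comes from the next lemma, in which the interpolation error is quadratic in the mesh.

**Lemma 3.2.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\nu_j=\max\{1,\sqrt{4L\rho_j/\eta_j}\}$. A function satisfying (3.1) can be constructed from $O_n(\nu_j^n)$ queries, or from $O_n(\nu_j^{n+1})$ evaluations of $G$ alone.*

*Proof.* Drop the index $j$, and let $h=\rho/\nu$. Choose an $h$-net of $\mathcal B(x,2\rho)$ that lies in this ball, on $O_n(\nu^{n-1})$ rays from $x$, with $O(\nu)$ points on each ray. For $z$ in the ball, let $w$ be a nearest net point, and set

$$\hat F(z)=I(x,w)+G(w)^\intercal(z-w).$$

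By Assumption 2.1 and (2.1),

$$|\hat F(z)-I(x,z)|\le Lh^2/2+2a\rho h\le3\eta\rho/8.$$

Let $\hat I(y,z)=\hat F(z)-\hat F(y)$. By (2.1) again, its error is at most $3\eta\rho/4+a\rho^2\le7\eta\rho/8$.

This leaves room for an error of $\eta\rho/16$ in each $I(x,w)$. Cumulative Riemann sums with step at most $\eta/(16L)$ achieve this accuracy for all net points on a ray at once. They use $O(\nu^2)$ evaluations of $G$ per ray. ∎

**Gluing deformations.** The next proof adapts the partition-of-unity argument of [6, 7] to account for the additive errors and the curl.

**Lemma 3.3.** *Suppose Assumptions 2.1 and 2.2 hold. Let $X$ be a closed ball and $\omega\ge0$. Suppose $\mathcal B(x',\rho)$ is $(\sigma,\omega)$-descending for every $x'\in\Lambda(\rho)$ within $\rho/2$ of $X$.*

1. *There is a continuous $T:X\times[0,\rho/2]\to\mathbb R^n$ such that $y$ is joined to $T(y,t)$ by a polygon of length at most $t$, along which the integral of $G$ is at most $-\sigma t+N\omega$.*
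2. *If $X=\mathcal B(x,2D)$, then $\mathcal B(x,D)$ is $(\sigma-2N\omega/\rho-aD,\ N\omega)$-descending.*

*Proof.* List the lattice points as $x'_1,\dots,x'_k$, with maps $H_1,\dots,H_k$. Take a continuous partition of unity $\{\vartheta_i\}$ on $X$ such that $\vartheta_i(y)=0$ when $\|y-x'_i\|\ge\rho/2$. Set $y_0=y$ and

$$y_i=\begin{cases}H_i(y_{i-1},\vartheta_i(y)t)&\text{if }\|y-x'_i\|\le\rho/2,\\ y_{i-1}&\text{if }\|y-x'_i\|\ge\rho/2.\end{cases}$$

Step $i$ has length at most $\vartheta_i(y)t$. Hence $\|y_{i-1}-y\|\le\rho/2$, and $H_i$ is evaluated within its domain. The two cases agree on their overlap because $H_i(\cdot,0)$ is the identity. Therefore $T(y,t)=y_k$ is continuous.

At most $N$ indices have $\vartheta_i(y)>0$. Each contributes at most $-\sigma\vartheta_i(y)t+\omega$ to the integral, and the others contribute zero. This proves the first part.

For the second part, let $y\in\mathcal B(x,D)$ and $t\in[0,D]$. Apply $T(\cdot,t_\ell)$ successively for $\ell=0,\dots,\lceil2D/\rho\rceil$, where

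$$t_\ell=\min\{\rho/2,\max\{t-\ell\rho/2,0\}\}.$$

These times are continuous in $t$ and sum to $t$. Thus all points remain in $X$, and the final point $H(y,t)$ is continuous and within $t$ of $y$. At most $2t/\rho+1$ of the times are nonzero. By Lemma 2.4,

$$I(y,H(y,t))\le-\sigma t+N\omega(2t/\rho+1)+aDt.\qquad∎$$

**Some point fails.** Brouwer's theorem supplies the first failure, and Lemma 3.3 passes it to each later level.

**Lemma 3.4.** *Under Assumptions 2.1–2.3, Step 2 of Algorithm 1 always finds a point that fails.*

*Proof.* Suppose all points tested at level $0$ pass. Apply the first part of Lemma 3.3 with $t=\rho_0/2$ and $\omega=3\eta_0\rho_0$. With Lemma 2.4, this gives a continuous $T:\mathcal B(0,R)\to\mathbb R^n$ such that

$$I(y,T(y))\le(-4N+3N+1/32)\,\eta_0\rho_0<0\quad\text{for all }y.$$

The map $\Pi\circ T$ has a fixed point $y$. Either $T(y)=y$, or $\|y\|=R$ and $T(y)=\lambda y$ with $\lambda>1$. In the first case $I(y,T(y))=0$, and in the second $I(y,T(y))\ge0$ by Assumption 2.3. Both are contradictions.

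Now suppose $x_j$ fails but all points tested at level $j+1$ pass. By the second part of Lemma 3.3, the ball $\mathcal B(x_j,\rho_j)$ is $(\sigma,\omega)$-descending with

$$\sigma=\sigma_{j+1}-6N\eta_{j+1}-a\rho_j\ge\sigma_j,\qquad\omega=3N\eta_{j+1}\rho_{j+1}\le\eta_j\rho_j.$$

This contradicts the failure of $x_j$. ∎

**Theorem 3.5.** *Suppose Assumptions 2.1–2.3 hold and $0<\epsilon\le aR$. Algorithm 1 returns an $\epsilon$-root after at most $C_nK^n$ queries, where $C_n$ depends only on $n$. It can instead be run with at most $C_nK^n\sqrt{L/a}\le C_nK^{n+1}$ evaluations of $G$ alone.*

*Proof.* Let $j$ be the final level, and suppose $\|G(x_j)\|>\epsilon$. On $\mathcal B(x_j,\rho_j)$, the map $H(y,t)=y-tG(x_j)/\|G(x_j)\|$ satisfies

$$I(y,H(y,t))\le-(\epsilon-2L\rho_j)t\le-\epsilon t/2\le-\sigma_jt.$$

This contradicts the failure of $x_j$, so the output is an $\epsilon$-root.

Level $0$ has $O_n((aR/\epsilon)^n)$ tests. There are $O(1+\log(L/a))$ later levels, each with $O_n(1)$ tests. Since $\nu_j^2=\max\{1,(2N)^{-j}L/(2a)\}$, summing the costs in Lemma 3.2 gives both bounds. ∎

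**Remark 3.6.** The method and its analysis use only the interior of $\mathcal B(0,2R)$. Hence $L$ may be a local Lipschitz constant for this ball, as in the setting of [15].

## 4. A Lower Bound for All Methods

We now construct hard fields of the form $\nabla F(\theta)+A\theta$, where $A$ is a fixed skew-symmetric matrix. As in [10], the roots are hidden at the end of a long path. As in [14], an extra coordinate supplies a default direction away from the path. We use the following result of Chen and Teng on what they call grid-PPAD graphs.

**Theorem 4.1** ([5])**.** *Fix $m\ge2$. Consider subgraphs of the grid $\{1,\dots,M\}^m$ that consist of one directed path and possibly some directed cycles, all vertex-disjoint. The first vertex of the path is given, and a query to a vertex returns its predecessor and successor, if any. A randomized algorithm that finds the last vertex needs $\Omega_m(M^{m-1})$ expected queries on some such graph.*

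An answer can be checked with one query, so the bound also holds for algorithms that succeed with probability $2/3$. Cycles of length two can be recognized locally, and we discard them.

The difficulty is that a gradient field cannot flow along a long path without a correspondingly large drop in its potential. We overcome this in three steps.

1. *Removing isolated critical points.* We build periodic potentials whose critical points lie on circles. The use of closed orbits to avoid zeros of a vector field goes back to Wilson [16] and Asimov [1].
2. *Embedding the graph.* We place these potentials along the graph.
3. *Adding the rotation.* A weak rotation keeps the field nonzero on the circles. Only the plane of the circles needs length scale $\epsilon/a$. All other coordinates can be compressed to scale $\epsilon/\sqrt{aL}$.

Throughout, fix $n\ge5$ and $\delta\in(0,1]$, and put $m=n-3$ and $\tau=\delta/4$. Constants depend only on $n$ and $\delta$. All cutoff functions are smooth and take values in $[0,1]$.

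**Removing isolated critical points.** We need a form of Morse's cancellation theorem [11, 13], which we prove for completeness.

**Lemma 4.2.** *Let $f(t,z)$ be smooth near $\Gamma=[t_0,t_1]\times\{0\}\subset\mathbb R\times\mathbb R^k$, and let $\varphi(t)=f(t,0)$. Suppose the following hold.*

1. *$\varphi'(t_0)<0$, $\varphi'(t_1)<0$, and $\varphi(t)>\varphi(t_1)$ for $t\in[t_0,t_1)$.*
2. *At each zero $t_*$ of $\varphi'$, the matrix $\nabla_z^2f(t_*,0)$ is positive definite, and $\nabla_zf(t,0)=0$ for all $t$ near $t_*$.*

*Then every neighborhood of $\Gamma$ contains an open set $U\supset\Gamma$ such that $f$ can be changed on a compact subset of $U$ to a smooth function with no critical point in $U$.*

*Proof.* Let $g(t)=\nabla_zf(t,0)/\varphi'(t)$, extended by zero at the zeros of $\varphi'$. This function is smooth by the second hypothesis. For any $\lambda$, the map

$$(t,z)\mapsto\big(t-g(t)^\intercal z+\lambda\varphi'(t)\|z\|^2,\ z\big)$$

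fixes the axis and has an invertible derivative there, so it is a chart near $\Gamma$. In this chart, Taylor's theorem gives

$$f=\varphi(t)+z^\intercal S(t)z+\lambda\varphi'(t)^2\|z\|^2+O(\|z\|^3).$$

Here $S$ is continuous and independent of $\lambda$, and $S(t_*)=\frac12\nabla_z^2f(t_*,0)$ at each zero $t_*$. By compactness, a large $\lambda$ makes the quadratic part positive definite for all $t\in[t_0,t_1]$. Hence, on a thin open cylinder $U$ around $\Gamma$, we have $z^\intercal\nabla_zf>0$ whenever $z\ne0$. We take $U$ short enough that $\varphi'<0$ on the parts of its axis beyond $\Gamma$.

By the first hypothesis, there is a smooth $\hat\varphi\le\varphi$ with $\hat\varphi'<0$ that equals $\varphi$ outside $(t_0,t_1)$. Such a function drops quickly to just above $\varphi(t_1)$, and then decreases slowly until it rejoins $\varphi$. Replace $f$ by

$$f-\xi(\|z\|)\big(\varphi(t)-\hat\varphi(t)\big),$$

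where $\xi$ is a nonincreasing cutoff with small support that equals $1$ near $0$. This does not decrease $z^\intercal\nabla_zf$, so there is no critical point off the axis. On the axis, the $t$-derivative is $\hat\varphi'<0$. ∎

Fix a smooth $W\ge0$, compactly supported in $(1,1+\tau)$, such that

$$p(u)=u^2/2-W(u)$$

has exactly three critical points: $0$, a local maximum $u_1$, and a local minimum $u_2>u_1$ with $p(u_2)=-1$.

For $y\in\mathbb R^2$, let $y^\perp$ be its rotation by a right angle. For a function $f$ whose last argument is $y$, define its *exposed set* as

$$Z(f)=\{\|y\|\le1\}\cup\operatorname{supp}\big((y^\perp)^\intercal\nabla_yf\big).$$

Off this closed set, $y^\perp$ has norm greater than one and is orthogonal to $\nabla_yf$, so the gradient cannot cancel a rotation.

Finally, let $q_0$ be a smooth function that vanishes for $s\le-2$, satisfies $q_0'<0$ on $(-2,0)$, and equals $-\alpha(2+\cos2\pi s)$ for $s\ge-1/4$.

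**Lemma 4.3.** *For a sufficiently large $\alpha$, there are smooth $q_1,q_2:\mathbb R\times\mathbb R^2\to\mathbb R$ with the following properties, where $Q_j(s,y)=q_j(s,y)+p(\|y\|)$.*

1. *$q_j(s,y)=q_0(s)$ if $s\le-1/4$ or $\|y\|\ge1+\tau$. Also, $q_j(s+1,y)=q_j(s,y)$ if $s\ge1/4$.*
2. *$Q_2$ has no critical point in $Z(Q_2)$.*
3. *The only critical point of $Q_1$ in $Z(Q_1)$ is $(0,0)$, and $q_1=q_0$ near it.*

*Proof.* The critical points of $Q_0=q_0(s)+p(\|y\|)$ in $Z(Q_0)=\{\|y\|\le1\}$ with $s>-2$ are $(k/2,0)$ for integers $k\ge0$. In the second and third properties, and in this proof, we consider the functions $Q_j$ only on $\{s>-2\}$, since $q_0$ is constant to the left of this set.

Let $\varrho(s)$ increase smoothly from $0$ for $s\le5/8$ to $u_2$ for $s\ge3/4$. Put $\varphi(s)=q_0(s)+p(\varrho(s))$. For large $\alpha$, we have $\varphi'<0$ on $(1/2,1)$. Since $\varphi(1)=\varphi(0)-1$, there is an $s_1\in(3/4,1)$ with $\varphi(s_1)<\varphi(0)$.

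Apply Lemma 4.2 on $[-1/8,s_1]$ in the coordinates $t=s$ and $z=y-(\varrho(s),0)$. Its hypotheses hold because $\varphi'$ vanishes only at $0$ and $1/2$, and $Q_0=q_0(s)+\|z\|^2/2$ near the corresponding points.

The integer translates of this arc in $s$ are disjoint: where two overlap in $s$, one has $y=0$ and the other has $\|y\|=u_2$. We may therefore choose $U\subset\{-1/4<s<1,\ \|y\|<1+\tau\}$ with disjoint integer translates.

To obtain $Q_2$, make the same modification in the translates of $U$ by $k=0,1,\dots$. This removes the pairs $(k,0)$ and $(k+1/2,0)$. To obtain $Q_1$, make the reflected modification in the images of $U$ under $s\mapsto k-s$ for $k=1,2,\dots$. This removes the pairs $(k,0)$ and $(k-1/2,0)$, and leaves a neighborhood of $(0,0)$ unchanged.

Every other remaining critical point has $\|y\|\in\{u_1,u_2\}$ and a neighborhood on which $Q_j=Q_0$, so it is not exposed. The first property follows from the locations of the modifications. ∎

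**Embedding the graph.** Take a graph as in Theorem 4.1, translated so that its first vertex is $0$. A *tile* is a closed unit cube centered at a point of $\mathbb Z^m$. Its *type* records the directions of its incoming and outgoing edges, if any. For each type that has an edge, fix a smooth, regularly parametrized, embedded arc as follows.

- In a tile with two edges, the arc joins the center of the entry face to the center of the exit face, with parameter $s\in[1,2]$.
- In the first tile, the arc is straight and runs from an interior point to the center of the exit face, with $s\in[-4,1]$. It passes through $0$ at $s=0$, with unit speed nearby.
- In the last tile, the arc runs straight from the center of the entry face to the center of the tile, with $s\in[1,2]$.

Near an endpoint on a face, each arc is straight, has unit speed, and is perpendicular to that face. Elsewhere it lies in the interior of the tile.

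For $x$ near an arc, let $s(x)$ be the parameter of the nearest point and $d(x)$ the *squared* distance to it. There are finitely many types. Hence, for a small $d_0>0$, both functions are smooth on the tubes $\{d\le2d_0\}$, with $\nabla s\ne0$ and $\nabla s\perp\nabla d$. Moreover, each tube meets the boundary of its tile only near the endpoints on faces.

Choose the following cutoffs.

- $b(s)$ is $0$ for $s\le-3$ and $1$ for $s\ge-1$, with $b'>0$ in between.
- $\beta(d)$ has $\beta(0)=1$ and $\beta'<0$ on $[0,d_0)$, and it vanishes for $d\ge d_0$.
- $\chi(d)$ equals $1$ near $0$ and is supported in $[0,d_0)$.
- $\chi_j(u)$ equals $1$ near $u_j$, for $j=1,2$. The two supports are disjoint subsets of $\{W>0\}$.
- $\zeta$ equals $1$ near $[0,1+\tau]$ and vanishes on $[1+2\tau,\infty)$.

For $(x,u,y)\in\mathbb R^m\times\mathbb R\times\mathbb R^2$ and small $\lambda_1,\lambda_2>0$, define

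$$\Phi_0=\frac{u^2}2+\lambda_1p(\|y\|)+\lambda_2\sqrt{1+\|x\|^2},$$

$$h=\zeta(\|y\|)\Big[-b(s)\beta(d)W(u)+\lambda_1\chi(d)\sum_{j=1}^2\chi_j(u)q_j(s,y)\Big],$$

with $h=0$ outside the tubes. In the last tile, multiply $h$ by a cutoff in $s$ that is $1$ near $s=1$ and $0$ near $s=2$. By periodicity of the $q_j$, the formulas in neighboring tiles match near their common face. Thus $h$ is smooth.

**Lemma 4.4.** *There are constants $\lambda_1,\lambda_2,c_0,C_0>0$ such that each graph yields a smooth $\Phi:\mathbb R^n\to\mathbb R$ with the following properties.*

1. *Over each tile, $\Phi-\Phi_0$ is determined, up to translation, by the type of that tile. It is supported in $\{\|x\|_\infty\le M,\ |u|\le2,\ \|y\|\le1+2\tau\}$.*
2. *$\|\nabla^2\Phi\|\le C_0$ everywhere, and $Z(\Phi)\subset\{\|y\|\le1+\tau\}$.*
3. *$\|\nabla\Phi\|\ge c_0$ at each point of $Z(\Phi)$ for which $x$ is not interior to the last tile.*

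*Proof.* We work over tiles other than the last, and we build $\Phi$ in three stages.

*Stage 1.* Let $\Phi_1=u^2/2+\lambda_1p(\|y\|)+h$. By Lemma 4.3, its exposed set lies in $\{\|y\|\le1+\tau\}$, near which $\zeta=1$. We claim that, for small $\lambda_1$, its only exposed critical point with $u\in[1,1+\tau]$ is $z_*=(0,u_1,0)$.

Where $d\ge d_0$, outside the tubes, and where $s\le-3$, we have $\partial_u\Phi_1=u\ne0$.

Where $-3<s<-1$, both $q_j$ equal $q_0$, and $q_0'\le0$. Hence $\partial_s\Phi_1\le-b'\beta W$, and a critical point must have $\beta W=0$. The terms with $\chi\chi_j$ vanish near such a point. Also $\beta W'=0$ there, because $W\ge0$. So again $\partial_u\Phi_1=u\ne0$.

Where $s\ge-1$, the gradient of $\Phi_1$ differs by $O(\lambda_1)$ from that of

$$P=u^2/2-\beta(d)W(u).$$

If $\partial_uP=0$ and $u\ge1$, then $\beta>0$ and $W'\ne0$, so $W>0$. The condition $\nabla_xP=0$ then forces $d=0$, and hence $u\in\{u_1,u_2\}$. By compactness, for small $\lambda_1$, each exposed critical point of $\Phi_1$ therefore has a neighborhood on which $\chi\chi_j=1$ for some $j$. At such a point, the gradient of $\Phi_1$ is that of $P+\lambda_1Q_j(s,y)$. It follows that $d=0$, that $u=u_j$, and that $(s,y)$ is an exposed critical point of $Q_j$. Lemma 4.3 proves the claim.

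Fix $t_1\in(u_1,u_2)$ with $p(t_1)<0$. Along the $u$-axis,

$$\Phi_1(0,u,0)=p(u)+\lambda_1\sum_j\chi_j(u)q_j(0,0).$$

The supports of the $\chi_j'$ avoid the zeros of $p'$. We take $\lambda_1$ small enough that this function is negative at $t_1$ and that its derivative has the sign of $p'$ everywhere.

*Stage 2.* Let $\Phi_2=\Phi_0+h=\Phi_1+\lambda_2\sqrt{1+\|x\|^2}$, which has the same exposed set. On a small fixed open ball $U_0$ around $z_*$,

$$\Phi_2=\frac{u^2}2-\beta(d)W(u)+\lambda_1q_0(s)+\frac{\lambda_1}2\|y\|^2+\lambda_2\sqrt{1+\|x\|^2}.\tag{4.1}$$

Here $s$ is linear in $x$, $d$ is quadratic in $x$, and $sq_0'(s)\ge0$. Thus $x^\intercal\nabla_x\Phi_2>0$ for $x\ne0$, and $z_*$ is the only critical point in $U_0$.

On the exposed points outside $U_0$ with $u\in[1,1+\tau]$, Stage 1 and the finiteness of the set of types give $\|\nabla\Phi_1\|\ge c_1>0$. Take $\lambda_2=c_1/2$, so that $\|\nabla\Phi_2\|\ge c_1/2$ there.

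For $u\notin[1,1+\tau]$, we have $\Phi_2=\Phi_0$, whose gradient on the exposed set is

$$\big(\lambda_2x/\sqrt{1+\|x\|^2},\ u,\ \lambda_1y\big).$$

This is bounded away from zero outside any neighborhood of the origin.

*Stage 3.* It remains to remove the origin and $z_*$. Apply Lemma 4.2 to $\Phi_2$ along the $u$-axis from $-1/2$ to $t_1$, with transverse variable $(x,y)$. The first hypothesis holds by the choice of $\lambda_1$. The second holds at $u=0$ by the formula for $\Phi_0$, and at $u=u_1$ by (4.1).

Make the modification over the interior of the first tile, within $\{|u|<2,\ \|y\|<1\}$, using one fixed choice for each type of first tile. Call the result $\Phi$. The exposed set is unchanged, and compactness gives the third property. The first two follow from the construction, since $\Phi_0$ has a bounded Hessian and there are finitely many types. ∎

**Adding the rotation.** We now rescale the coordinates and add the skew part.

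**Theorem 4.5.** *Let $n\ge5$ and $\delta\in(0,1]$. There is a constant $c_{n,\delta}>0$ such that the following holds whenever $0<a\le L$ and $0<\epsilon\le aR/(1+\delta)$. Any randomized method that finds an $\epsilon$-root with probability at least $2/3$, for every field satisfying Assumptions 2.1–2.3, needs at least*

$$c_{n,\delta}\left(\frac{R\sqrt{aL}}\epsilon\right)^{n-4}$$

*queries in the worst case. This remains true for fields $G(\theta)=\nabla F(\theta)+A\theta$, where $F$ is smooth and bounded below, and $A$ is a known skew-symmetric matrix of rank two.*

*Proof.* At least one query is needed, so we may assume that $K$ exceeds any given constant. Let $\kappa_0=\max\{2,8C_0/c_0\}$.

We may also assume $L\ge\kappa_0a$. Otherwise, replace $a$ by $a'=L/\kappa_0$. This shrinks the class of fields and reduces $K$ by a factor of at most $\sqrt{\kappa_0}$. It preserves the hypothesis on $\epsilon$, because $a'R/\epsilon\ge K/\kappa_0\ge2$.

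Set

$$\rho=\frac\epsilon a,\qquad E=\frac{4\epsilon\rho}{c_0},\qquad r=\sqrt{\frac{2C_0E}L}=\sqrt{\frac{8C_0}{c_0}}\,\frac\epsilon{\sqrt{aL}},\qquad M=\Big\lfloor\frac{\tau R}{4\sqrt m\,r}\Big\rfloor.$$

Then $r\le\rho$, and $M$ is at least a constant multiple of $K$. Given a graph, take $\Phi$ from Lemma 4.4. Write $\theta=(rx,ru,\rho y)$, and define

$$F(\theta)=E\,\Phi(x,u,y),\qquad A\theta=(0,0,a\rho y^\perp),\qquad G(\theta)=\nabla F(\theta)+A\theta.$$

*The assumptions hold.* The function $F$ is bounded below, and $\|\nabla^2F\|\le C_0E/r^2=L/2$. The skew part of $DG$ is $A$, whose norm is $a\le L/2$. This gives Assumptions 2.1 and 2.2.

For Assumption 2.3, let $\|\theta\|\ge R$. If $\|y\|<1+2\tau$, then

$$\rho\|y\|\le R\,\frac{1+2\tau}{1+4\tau}\le(1-\tau)R,$$

and so $\|(x,u)\|\ge\tau R/r>\sqrt m\,M+2$. Whether or not $\|y\|<1+2\tau$, the first property of Lemma 4.4 therefore gives $\nabla\Phi=\nabla\Phi_0$. Hence

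$$\frac{G(\theta)^\intercal\theta}E=u^2+\frac{\lambda_2\|x\|^2}{\sqrt{1+\|x\|^2}}+\lambda_1\|y\|\,p'(\|y\|).$$

If $\|y\|\ge1+2\tau$, every term is nonnegative. Otherwise the last term is bounded, and the first two dominate it once $K$ is large.

*All $\epsilon$-roots lie over the last tile.* Suppose $x$ is not interior to that tile. On $Z(\Phi)$,

$$\|G(\theta)\|\ge Ec_0/\rho-a\rho\|y\|\ge4\epsilon-2\epsilon>\epsilon.$$

Off $Z(\Phi)$, the vectors $\nabla F(\theta)$ and $A\theta$ are orthogonal and $\|y\|>1$. Hence $\|G(\theta)\|\ge a\rho\|y\|>\epsilon$.

*Queries can be simulated.* By Lemma 4.4, one graph query determines $F$ and all of its derivatives at a point. Moreover,

$$I(\theta',\theta)=F(\theta)-F(\theta')+\theta^\intercal A\theta'.$$

Thus each query to the field can be answered with two graph queries, and an $\epsilon$-root identifies the last vertex. Theorem 4.1 gives a lower bound of order $M^{m-1}$, which is of order $K^{n-4}$. ∎

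**Remark 4.6.** The hard fields have the form (1.1). Take one group with $\mu(\theta)=(\theta,0)\in\mathbb R^{n+1}$ and $Y=(0,\dots,0,1)$. With $v=\theta-G(\theta)$, use the positive definite matrix

$$V(\theta)^{-1}=\begin{pmatrix}\mathrm{Id}&v\\ v^\intercal&1+\|v\|^2\end{pmatrix}.$$

Then (1.1) equals $\theta-v=G(\theta)$. This covariance model is artificial, and we make no hardness claim for any particular standard GEE family.

**In Summary.** For these fields, the objective $I(0,\cdot)=F-F(0)$ is bounded below and has a Lipschitz gradient, so it satisfies both problem assumptions of [15]. The estimating function differs from that gradient only by a known rotation in one plane. This difference is enough to force $\Omega(K^{n-4})$ queries.

## 5. Conclusion

We examined how far the path-integral approach of Varner and Patel can be carried beyond irrotational estimating equations. Under Assumptions 2.1–2.3, descent reaches any residual above $aR$ at a cost independent of the dimension. For fixed $n\ge5$ and residuals below $aR$ by a fixed factor, the optimal number of queries lies between constant multiples of $K^{n-4}$ and $K^n$, where $K=R\sqrt{aL}/\epsilon$.

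Three questions remain open. The first is to close the gap of four in the exponent. The second is to control the dependence of the constants on $n$. The third is computational: the test in Algorithm 1 asks whether a continuous deformation exists, and we give no efficient way to decide this. It would be useful to attain the same query bound with a comparable amount of arithmetic.
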